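# A SHARP REGULARITY THRESHOLD FOR ASYMPTOTICALLY FLAT SQUARE ROOTS OF A CONSTANT DIFFUSION MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider controlled diffusions on $\mathbb R^d$ with a constant, nonzero, possibly singular diffusion matrix $a$, and a Lipschitz drift that is dissipative at large distances and in the noise-free directions. We ask how regular a state-dependent rectangular square root of $a$ can be if it is to make the flow asymptotically flat in $L^1$. Let $d\ge2$, and let $\omega$ be a modulus of continuity with $3/4\le r\omega'(r)/\omega(r)\le1$. We prove that every drift in this class admits such a root with modulus $\omega$ if and only if $\int_0^1 r\,\omega(r)^{-2}dr<\infty$. In particular, Lipschitz roots do not suffice, even for smooth uncontrolled drifts. In the same class, flatness in $L^p$ is always attainable when $p<1$, and for some drifts no root attains it for any $p>1$.

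## 1. INTRODUCTION

We consider a controlled diffusion with drift $b$ and constant diffusion matrix $a$. To write it as a stochastic differential equation one has to choose a *root* of $a$, that is, a map $\tau:\mathbb R^d\to\mathbb R^{d\times m}$ with $\tau(x)\tau(x)'=a$. The state then obeys

$$dX(t)=b(X(t),u(t))\,dt+\tau(X(t))\,dW(t).$$

Write $X(x,t)$ for the solution started at $x$. The flow is *asymptotically flat* if, uniformly over controls,

$$E|X(x,t)-X(y,t)|\le Ce^{-\gamma t}|x-y|. \tag{1.1}$$

Basak, Borkar and Ghosh [3], building on [2], made (1.1) the basis of their treatment of degenerate ergodic control. It gives them a single control that is optimal from every initial state, and a Lipschitz solution of the Hamilton-Jacobi-Bellman equation. The optimal cost and that equation depend only on $a$, whereas (1.1) depends on $\tau$. Is flatness then a restriction on the control problem, or only on the way the problem is written?

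The answer depends on how regular the root is required to be. For a modulus $\omega$ as in the abstract, put

$$I_\omega(r)=\int_{r\wedge1}^1\frac{s\,ds}{\omega(s)^2}.$$

Suppose that $a\neq0$, and that $b$ is Lipschitz and is dissipative at large distances and in the noise-free directions. For moduli with sufficiently large slope at $0$, we construct a root with modulus $\omega$ for which (1.1) holds with the extra factor $\exp(KI_\omega(|x-y|))$. Our main result is that a factor of this form cannot be avoided. For each $d\ge2$ and $a\ne0$ we exhibit a smooth uncontrolled drift for which *every* root with modulus $\omega$ loses a factor $\exp(K_0I_\omega(|x-y|))$. Neither $K$ nor $K_0$ depends on $\omega$.

Thus, for $d\geq2$, the modulus $r\log^q(1/r)$ suffices for (1.1) throughout the class exactly when $q>1/2$. With Lipschitz coefficients, as in [3], flatness is a restriction on the generator itself. When $a=\mathrm{Id}$ the obstruction already occurs for gradient drifts whose potential is uniformly as close to $|x|^2/2$ as we please.

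Contraction without global dissipativity has been obtained by reflection couplings in [5] and, for kinetic Langevin equations, in [6], [16]. These couplings are built for one pair of trajectories at a time, and do not come from a single equation solved from all initial states. Criteria for synchronization or contraction with a prescribed root are given in [9], [12], [14]. The role of the choice of root in synchronization is illustrated in [10] by an example on the circle. Topological obstructions to moment stability on compact manifolds are found in [8]. We know of no earlier obstruction valid for all Lipschitz roots of a generator in our class, and of no determination of the regularity threshold.

Several tools are borrowed. Concave distance functions and coordinatewise coupling appear in [5], and the use of different norms at short and long range in [16]. The integral in our test is the one that governs coalescence in one-dimensional flows [11]. The lower bound uses correctors as in periodic homogenization [4]. It also uses a finite-difference form of the fact that a root defines a metric connection [7]; a related infinitesimal optimization over couplings appears in [18]. We do not treat state-dependent $a$, and we do not optimize the rate $\gamma$.

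Section 2 contains the assumptions and two lemmas. Flat roots are constructed in Section 3 and applied there to ergodic control. Section 4 proves the lower bounds and the integral test.

## 2. NOTATION AND PRELIMINARIES

Let $V$ be a compact metric space, $U=\mathcal P(V)$ and $b:\mathbb R^d\times V\to\mathbb R^d$. Functions of $v\in V$ are extended to $U$ by integration. Fix a symmetric nonnegative definite matrix $a$ of rank $k\ge1$. For matrices, $|\cdot|$ is the Hilbert-Schmidt norm. The letters $c,C$ denote positive constants that may change from line to line.

A *root* is a Borel map $\tau:\mathbb R^d\to\mathbb R^{d\times m}$, for some $m$, with $\tau\tau'\equiv a$. An *admissible control* is a progressively measurable $U$-valued process on a filtered probability space carrying an $m$-dimensional Wiener process $W$. The state equation is

$$dX(t)=b(X(t),u(t))\,dt+\tau(X(t))\,dW(t). \tag{2.1}$$

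A *synchronous pair* is a pair $X,Y$ of solutions of (2.1) with the same $u$ and $W$. We always write $Z=X-Y$.

We make the following assumptions, for all $v\in V$ and some $\alpha>0$.

**(B1)** $b$ is continuous and $|b(x,v)-b(y,v)|\le L|x-y|$.

**(B2)** There are a positive definite $Q$ and $R>0$ such that
$$(x-y)'Q(b(x,v)-b(y,v))\le-\alpha|x-y|^2\quad\text{if }|x-y|\ge R.$$

**(B3)** There is a positive definite $Q_0$ such that
$$(x-y)'Q_0(b(x,v)-b(y,v))\le-\alpha|x-y|^2\quad\text{if }aQ_0(x-y)=0.$$

For a constant root, the stability assumption of [3] is (B2) with $R=0$. Assumption (B3) is empty if $a$ is invertible. It is the condition for a constant control contraction metric [13], with the noise in the role of the input.

**Example.** Let $b(x,v)=Ax+af(x,v)$, where the eigenvalues of $A$ have negative real parts and $f$ is bounded and satisfies (B1). Then (B1)-(B3) hold, with $Q=Q_0$ solving $A'Q+QA=-\mathrm{Id}$. This covers the kinetic Langevin equation with any positive friction, a linear restoring force and an arbitrary bounded Lipschitz controlled force.

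**Definition 2.1.** A root is *flat of order* $p>0$ if (2.1) is solvable for every admissible control and initial point, and there are $C,\gamma>0$ such that every synchronous pair started at points $x,y$ satisfies
$$E|Z(t)|^p\le Ce^{-\gamma t}|x-y|^p,\qquad t\ge0 .$$
*Flat* means flat of order 1.

**Definition 2.2.** A *gauge* is a $C^1$ function $\omega:(0,\infty)\to(0,\infty)$ with
$$\tfrac34\le r\omega'(r)/\omega(r)\le1.$$
Its *slope* is $\ell_\omega=\lim_{r\downarrow0}\omega(r)/r\in(0,\infty]$. A root *has modulus* $\omega$ if $|\tau(x)-\tau(y)|\le\omega(|x-y|)$ for $x\neq y$.

For a gauge, $\omega(r)/r$ is nonincreasing and $\omega(r)/r^{3/4}$ is nondecreasing. In particular $\omega(\theta r)\ge\theta\omega(r)$ for $0<\theta\le1$. Also, multiplying $r$ by a fixed constant changes $I_\omega(r)$ by a bounded amount.

Our roots are built from the following curve. The lacunary construction follows Assouad [1].

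**Lemma 2.1.** Let $\omega$ be a gauge and $R_2>0$. There is a map $\Gamma$ from $\mathbb R$ to the unit sphere of $\mathbb R^7$ such that, with $r=|s-t|>0$:

(i) $|\Gamma(s)-\Gamma(t)|\le\omega(r)$;

(ii) $|\Gamma(s)-\Gamma(t)|\ge\omega(r)/128$ if $\omega(r)\le1$;

(iii) $|\Gamma(s)-\Gamma(t)|\ge c(\omega,R_2)\,r$ if $r\le R_2$.

If $\ell_\omega<\infty$, then $\Gamma$ is smooth with bounded derivatives.

**Proof.** Choose $r_0$ with $\omega(r_0)=1$ and put $\ell_j=4^j/r_0$. For $j\ge1$ choose $r_j$ with $\omega(r_j)=\ell_jr_j$. Put $f_j(s)=\omega(r_j)e^{is/r_j}$ for $j\geq0$. If no such $r_j$ exists, put $r_j=0$ and $f_j=0$, with the convention $\omega(0)=0$. Since $\omega(r)/r^{3/4}$ is nondecreasing, $r_{j+1}\le4^{-4}r_j$ and $\omega(r_{j+1})\le4^{-3}\omega(r_j)$.

Let $r_{j+1}<r\le r_j$, so that $\ell_jr\le\omega(r)\le4\ell_jr$. Put $d_l=|f_l(s)-f_l(t)|$. Then

$$d_j\ge0.95\,\ell_jr,\qquad d_l\le4^{l-j}\ell_jr,\qquad \sum_{l\ge j+2}d_l\le\tfrac2{63}\omega(r_{j+1})\le\tfrac8{63}\ell_jr .$$

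Hence $\sum_l d_l\le6\omega(r)$, a bound which also holds for $r>r_0$. The sum of those $f_l$ with $l\equiv j \pmod 2$ has an increment of modulus at least
$$\left(0.95-\tfrac1{15}-\tfrac8{63}\right)\ell_jr\ge\omega(r)/8 .$$

Let $g(s)=\min(1,\omega(R_2))e^{is/R_2}$. Its increments are at most $2\omega(r)$, and at least $cr$ when $r\le R_2$. Set

$$\varphi=\tfrac1{16}\Big(\sum_{l\text{ even}}f_l,\ \sum_{l\text{ odd}}f_l,\ g\Big)\in\mathbb C^3,\qquad \Gamma=\big(\varphi,\sqrt{1-|\varphi|^2}\big).$$

As $|\varphi|\le1/2$, the increments of $\Gamma$ lie between $1$ and $\sqrt2$ times those of $\varphi$. This gives (i)-(iii). If $\ell_\omega<\infty$, only finitely many $f_l$ are nonzero. ∎

The next lemma is the Yamada-Watanabe argument [19]. We include it because the drift is random.

**Lemma 2.2.** Assume (B1). Suppose that for each $i$ the $i$-th row of $\tau$ is a bounded, $3/4$-Hölder function of $x_i$ alone. Then (2.1) has a unique solution for every admissible control and integrable initial state. For any synchronous pair, each $Z_i$ has zero local time at $0$.

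**Proof.** Mollify the rows to obtain Lipschitz coefficients $\tau_n$ with $\varepsilon_n=\sup|\tau_n-\tau|\to0$. Let $X^n$ be the corresponding solutions. The function $\phi(s)=(s^2+\delta^2)^{1/2}$ satisfies $\phi''\le1/\delta$ and $\phi''(s)|s|^{3/2}\le\delta^{1/2}$. Itô's formula for $\sum_i\phi(X^n_i-X^l_i)$ and Gronwall's inequality give, for $\delta\le1$,

$$\sup_{t\le T}E|X^n(t)-X^l(t)|\le C_T\big(\delta^{1/2}+(\varepsilon_n^2+\varepsilon_l^2)/\delta\big).$$

So $(X^n)$ is Cauchy. Since $\tau$ is bounded and continuous, its limit has a continuous version solving (2.1). The same estimate, without the $\varepsilon$ terms, gives uniqueness. Finally $d\langle Z_i\rangle\le C|Z_i|\,dt$, so the local time vanishes by [15, Lemma IX.3.3]. ∎

## 3. EXISTENCE OF FLAT ROOTS

**Theorem 3.1.** Assume (B1)-(B3). There is $K=K(b,a)>0$ with the following property. Let $\omega$ be a gauge with $\ell_\omega^2>K$, and put
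$$\Psi(r)=r\exp(KI_\omega(r)),\qquad\Psi(0)=0.$$
Then there is a root with $7k$ columns and modulus $\omega$ for which (2.1) is uniquely solvable, and there are $C,\gamma>0$ such that

$$E\,\Psi(|Z(t)|)\le Ce^{-\gamma t}E\,\Psi(|Z(0)|) \tag{3.1}$$

for all admissible controls and all synchronous pairs with integrable initial states. If $\ell_\omega<\infty$, the root is smooth with bounded derivatives.

**Proof.** *Coordinates.* After a linear change of variables, $Q_0=\mathrm{Id}$ and $a$ is diagonal. Rescaling the noisy coordinates gives $a=\mathrm{diag}(\mathrm{Id}_k,0)$. Write $z=(z^+,z^-)\in\mathbb R^k\times\mathbb R^{d-k}$. Apply (B3) to the points $(y^+,x^-)$ and $y$, and use (B1). With new values of $L$ and $\alpha$, and with $z=x-y$, we obtain

$$z^-\cdot(b^-(x,v)-b^-(y,v))\le|z^-|\,(L|z^+|-\alpha|z^-|). \tag{3.2}$$

*Large distances.* Let $G\ge0$ be a $C^2$ function that vanishes for $|z|\le1$ and equals $(z'Qz)^{1/2}$ for $|z|\ge2$. Its Hessian is $O(1/|z|)$, and every root satisfies $|\tau(x)-\tau(y)|^2\le4k$. By (B2) there is $R_0\ge2$, independent of the root, such that the drift of $G(Z)$ is at most

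$$0\ \text{ if }|Z|\le1,\qquad C\ \text{ if }1<|Z|\le R_0,\qquad -c|Z|\ \text{ if }|Z|>R_0. \tag{3.3}$$

*The root.* Put
$$M=2\sqrt kL/\alpha,\qquad n(z)=\sum_{i\le k}|z_i|+M|z^-|,\qquad R_1=\max_{|z|\le R_0}n(z),\qquad R_2=2R_1.$$
Let $\Gamma$ be given by Lemma 2.1 for $R_2$ and the gauge $c_1\omega$, with $c_1$ to be fixed shortly. For $i\le k$, let the $i$-th row of $\tau(x)$ be $\Gamma(x_i)'$ in the $i$-th block of seven columns, and zero elsewhere. Let the other rows vanish.

Then $\tau\tau'=a$. For a sufficiently small $c_1=c_1(b,a)$, the root has modulus $\omega$ in the original coordinates. Lemma 2.2 gives unique solvability.

*Small distances.* Let $r_t=n(Z(t))$. The process $Z^-$ is absolutely continuous. By Tanaka's formula and Lemma 2.2, $dr_t=\beta_tdt+dm_t$, where $m$ is a martingale with

$$d\langle m\rangle_t=q_t\,dt,\qquad q_t=\sum_{i\le k}|\Gamma(X_i(t))-\Gamma(Y_i(t))|^2 .$$

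By (3.2) and the choice of $M$,
$$\beta_t\le\sqrt kL|Z|+M(L|Z^+|-\alpha|Z^-|)\le(\sqrt k+M)L|Z^+|-\tfrac\alpha2M|Z^-|.$$
With $D_t=\max_{i\le k}|Z_i(t)|\le r_t$, this gives

$$\beta_t+\tfrac\alpha4r_t\le C_1D_t-\tfrac\alpha4r_t,\qquad C_1=C_1(b,a)\geq\alpha. \tag{3.4}$$

In particular $e^{-C_1t}r_t$ is a nonnegative supermartingale, so $Z$ stays at $0$ once it gets there.

Put $\theta=\alpha/(4C_1)$. If $D_t\le\theta r_t$, the right side of (3.4) is nonpositive. If $D_t>\theta r_t$, it is at most $C_1r_t$, and there are two cases:

- If $c_1\omega(r_t)\le1$, Lemma 2.1(ii) gives $q_t\ge(c_1\theta/128)^2\omega(r_t)^2$.
- If $c_1\omega(r_t)>1$ and $r_t\le R_2$, Lemma 2.1(iii) bounds $q_t$ below by a positive constant depending on $\omega$.

Set $K=2C_1(128/(c_1\theta))^2$. For a suitable constant $C_\omega$ we have shown that, whenever $0<r_t\le R_2$,

$$\beta_t+\tfrac\alpha4r_t\le\tfrac12\kappa(r_t)q_t,\qquad\text{where }\ \kappa(r)=\frac{Kr}{\omega(r)^2}+C_\omega. \tag{3.5}$$

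*The Liapunov function.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,R_1]$ and to $0$ on $[R_2,\infty)$. Define

$$F(r)=\int_0^r\chi(s)\exp\Big(\int_s^{R_2}\kappa\Big)ds .$$

As $r\downarrow0$ we have $r\kappa(r)\to K/\ell_\omega^2<1$. Hence, for some $\eta<1$, the integrand multiplied by $s^\eta$ is nondecreasing near $0$. The integrand itself is nonincreasing. It follows that $F$ is finite, and that $F(r)$, $rF'(r)$ and $\Psi(r)$ are comparable on $(0,R_1]$.

Since $F''\le-\kappa F'$, (3.5) shows that while $r_t>0$ the drift of $F(r_t)$ is at most $-\frac\alpha4r_tF'(r_t)$. This is always nonpositive, and it is at most $-cF(r_t)$ when $|Z|\le R_0$.

Let $\Lambda(z)=F(n(z))+\varepsilon G(z)$. By (3.3), for small $\varepsilon>0$ the drift of $\Lambda(Z)$ is at most $-\gamma\Lambda(Z)$ on $\{Z\ne0\}$, for some $\gamma>0$. Localization, Fatou's lemma and absorption at $0$ give $E\Lambda(Z(t))\le e^{-\gamma t}E\Lambda(Z(0))$. Since $\Lambda(z)$ is comparable to $\Psi(|z|)$, (3.1) follows. ∎

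**Corollary 3.1.** Assume (B1)-(B3).

(i) For every gauge with $\int_0^1r\,\omega(r)^{-2}dr<\infty$ there is a flat root with modulus $\omega$.

(ii) For every $p\in(0,1)$ there is a smooth root with bounded derivatives that is flat of order $p$.

**Proof.** In (i), $\ell_\omega=\infty$ and $\Psi(r)$ is comparable to $r$. For (ii), take $\omega(r)=Ar$ with $A^2=K/(1-p)$, so that $\Psi(r)=\max(r^p,r)$. Use (3.1) directly if $|x-y|\le1$, and together with Jensen's inequality otherwise. ∎

We can now recover the conclusion of [3, Theorem 3.1] under (B1)-(B3). Let the running cost $c(x,v)$ be continuous, and Lipschitz in $x$ uniformly in $v$.

**Corollary 3.2.** For any root given by Theorem 3.1 there is one admissible control that minimizes
$$\limsup_{T\to\infty}\frac1TE\int_0^Tc(X(t),u(t))\,dt$$
from every initial point.

**Proof.** Let $\mathcal A^v=\frac12\mathrm{tr}(a\nabla^2)+b(\cdot,v)\cdot\nabla$. By (B1) and (B2), $\mathcal A^v(x'Qx)\le C_2-\alpha|x|^2$. Let $\mathcal G$ be the set of probability measures $\pi$ on $\mathbb R^d\times V$ with $\int|x|^2d\pi\le C_2/\alpha$ and $\int\mathcal A^vf\,d\pi=0$ for all $f\in C_c^\infty$. This set is compact.

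Under any control the mean empirical measures have bounded second moments, and their limit points lie in $\mathcal G$. So $\rho^*=\min_{\mathcal G}\int c\,d\pi$ is attained, and it bounds the cost of every control from below.

By Stockbridge's theorem ([17], quoted as [3, Theorem 2.1]), a minimizing $\pi$ is the one-time marginal of a stationary solution $(X^*,u^*)$ of the controlled martingale problem. Let $M^*$ be the martingale part of $X^*$, let $a^+$ be the pseudoinverse of $a$, and let $\widetilde W$ be an independent Wiener process. Put

$$dW=\tau(X^*)'a^+dM^*+\big(\mathrm{Id}-\tau(X^*)'a^+\tau(X^*)\big)d\widetilde W .$$

Then $W$ is a Wiener process and $X^*$ solves (2.1). By (3.1), the solution from any point under $u^*$ approaches $X^*$ exponentially fast in $L^1$. Its cost is therefore $\rho^*$. ∎

**Remark 3.1.** The corollary can fail for the constant root. Take $d=1$, $\tau=1$, $V=\mathbb R/2\pi\mathbb Z$, and
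$$b(x,v)=-x+2\sin(x-v),\qquad c(x,v)=1-\cos(x-v).$$
The feedback $v=x$ has cost $0$. If $0<|Z(0)|\le4$, then $0<|Z(t)|\le4$ for all $t$.

For $|x-y|\le4$, the sum $c(x,v)+c(y,v)$ vanishes only when $x=y\equiv v$, and there $\partial_xb=1$. By periodicity and compactness,
$$\tfrac d{dt}\log|Z|\ge\tfrac12-C\big(c(X,u)+c(Y,u)\big).$$
The two average costs therefore sum to at least $1/(2C)$, and no control is optimal from both initial points.

## 4. LOWER BOUNDS AND THE INTEGRAL TEST

**Theorem 4.1.** Let $d\ge2$ and $a\ne0$. There are a smooth uncontrolled drift $b$ satisfying (B1)-(B3), a unit vector $e$ and a constant $K_0>0$ such that the following hold.

(i) Let $\omega$ be a gauge with $\ell_\omega>1$. There is $c_\omega>0$ such that, for every root with modulus $\omega$, every $r\in(0,1]$ and every synchronous pair started at $0$ and $re$,
$$\sup_{t\ge0}E|Z(t)|\ge c_\omega\,r\exp(K_0I_\omega(r)).$$

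(ii) No root, whatever its regularity, is flat of any order $p>1$.

We first describe the drift. A linear change of variables multiplies moduli and distances by constants, and this affects only $K_0$ and $c_\omega$. So let $a=\mathrm{diag}(\mathrm{Id}_k,0)$.

To the coordinates with index $i>\max(k,2)$ we give the drift $-x_i$. They carry no noise, and with $e=e_1$ they remain zero. It is thus enough to treat the two cases below. In each we specify a finite set $\Xi$ of frequencies and vectors $g_\xi$, $\xi\in\Xi$.

*Case I: $a=\mathrm{Id}$ and $d\ge2$.* Take $\Xi=\{e_1,\dots,e_d,\ d^{-1/2}(e_1+\dots+e_d)\}$ and $g_\xi=\xi$.

*Case II: $a=e_1e_1'$ and $d=2$.* Take $\Xi=\{e_1,\ 2e_1+e_2\}$, with $g_{e_1}=e_2$ and $g_{2e_1+e_2}=e_1$.

In both cases put

$$b(x)=-x+\lambda B(\nu x),\qquad B(\zeta)=-\sum_{\xi\in\Xi}g_\xi\sin(\xi\cdot\zeta), \tag{4.1}$$

with $\lambda,\nu>0$ to be chosen. Assumptions (B1)-(B3) hold with $Q=Q_0=\mathrm{Id}$. For (B3) in Case II, note that $B_2$ depends only on $\zeta_1$.

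For a root $\tau$ and $x\ne y$, write $z=x-y$ and $H=\tau(x)-\tau(y)$. Along a synchronous pair, the drift of $\Phi(X,Z)$ is

$$\begin{aligned}\mathcal L\Phi={}&b(x)\cdot\nabla_x\Phi+\tfrac12\mathrm{tr}(a\nabla_x^2\Phi)+(b(x)-b(y))\cdot\nabla_z\Phi\\&+\sum_{i,j}(H\tau(x)')_{ij}\,\partial_{z_i}\partial_{x_j}\Phi+\tfrac12\mathrm{tr}(HH'\nabla_z^2\Phi).\end{aligned}$$

The main step is to find one function that grows in mean, up to quadratic errors, for all roots at once.

**Lemma 4.1.** There is $\lambda>0$ such that the following holds for all sufficiently large $\nu$. There are smooth functions $w:\mathbb R^d\to(0,1]$ and $N(x,z)$, $z\ne0$, with

$$\tfrac12w(x)|z|\le N\le2w(x)|z|,\qquad|\nabla_xN|+|z|\,|\nabla_zN|\le CN, \tag{4.2}$$

and such that, for every root,

$$\mathcal LN\ge N-Cw(x)(|z|^2+|H|^2). \tag{4.3}$$

The constant $C$ does not depend on the root.

**Proof.** *Step 1: the constraint on a root.* Put
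$$\theta=z/|z|,\qquad \Pi=\mathrm{Id}-\theta\theta',\qquad J=|\Pi H|/|z|.$$
Since $\tau\tau'$ is constant,

$$H\tau(x)'=S+\tfrac12HH',\qquad S=\tfrac12H(\tau(x)+\tau(y))'=\tfrac12\big(\tau(x)\tau(y)'-\tau(y)\tau(x)'\big).$$

The matrix $S$ is skew-symmetric, and in Case II it is zero. As $\tau$ has operator norm $1$, we have $|\Pi S|\le J|z|$. Skew-symmetry gives $S'\theta=-\Pi S\theta$, and therefore

$$|S'\theta|\le J|z|,\qquad |S|^2=|\Pi S|^2+|S'\theta|^2\le2J^2|z|^2. \tag{4.4}$$

Let $\mathcal L_0$ be $\mathcal L$ with $b(x)-b(y)$ replaced by $Db(x)z$, and $H\tau(x)'$ replaced by $S$.

*Step 2: correctors.* Write $\Delta_a=\mathrm{tr}(a\nabla_\zeta^2)$ and $t_\xi=\xi\cdot\theta$. Define

$$n_1(\zeta,z)=-2\sum_\xi\frac{\cos(\xi\cdot\zeta)}{\xi'a\xi}\,\frac{(g_\xi\cdot z)(\xi\cdot z)}{|z|},$$

so that $\frac12\Delta_an_1=-\theta\cdot DB(\zeta)z$. Put

$$n(x,z)=|z|+\lambda\nu^{-1}n_1(\nu x,z)+\nu^{-2}n_2(x,\nu x,z).$$

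The function $n_2(x,\zeta,z)$ is chosen below. It will be independent of $\nu$, positively homogeneous of degree one in $z$, and bounded with all its derivatives on $|z|=1$.

By homogeneity $\nabla_z^2n=\Pi(\nabla_z^2n)\Pi$. Hence
$$\mathrm{tr}(HH'\nabla_z^2n)=(1+O(1/\nu))J^2|z|.$$
The two terms of order $\nu$ in $\mathcal L_0n$ cancel by the choice of $n_1$. Evaluating $n_1,n_2$ and their derivatives at $\zeta=\nu x$ and $\theta$, we get

$$\begin{aligned}\frac{\mathcal L_0n}{|z|}={}&-1-\lambda x\cdot\nabla_\zeta n_1+\lambda^2f_0+\tfrac12\Delta_an_2+\tfrac12J^2\\&+\frac\lambda{|z|}\sum_{i,j}S_{ij}\,\partial_{z_i}\partial_{\zeta_j}n_1+O\Big(\frac{1+|x|+J^2}\nu\Big),\end{aligned} \tag{4.5}$$

where $f_0(\zeta,\theta)=B\cdot\nabla_\zeta n_1+(DB\,\theta)\cdot\nabla_zn_1$.

A bar will denote the constant term of a trigonometric polynomial in $\zeta$. With $s_\xi=g_\xi\cdot\theta$, the gradient of $(g_\xi\cdot z)(\xi\cdot z)/|z|$ is $t_\xi g_\xi+s_\xi\xi-s_\xi t_\xi\theta$. No two elements of $\Xi$ are equal or opposite, so

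$$\bar f_0=\sum_\xi\frac{-(g_\xi\cdot\xi)s_\xi t_\xi+t_\xi\, g_\xi\cdot(t_\xi g_\xi+s_\xi\xi-s_\xi t_\xi\theta)}{\xi'a\xi}=\sum_\xi\frac{t_\xi^2\,|\Pi g_\xi|^2}{\xi'a\xi}.$$

In Case I, the identities $\xi'S\xi=\theta'S\theta=0$ give

$$\sum_{i,j}S_{ij}\,\partial_{z_i}\partial_{\zeta_j}n_1=-2(S'\theta)\cdot h,\qquad h(\zeta,\theta)=\sum_\xi t_\xi^2\sin(\xi\cdot\zeta)\,\Pi\xi .$$

In Case II the first identity holds with $h=0$. By (4.4), for $0\le\delta<1$ the term containing $S$ in (4.5) is at least

$$-2\lambda|h|J\ge-\frac{1-\delta}2J^2-\frac{2\lambda^2|h|^2}{1-\delta}.$$

Put $f=f_0-2|h|^2/(1-\delta)$. When $\delta=0$,

$$\bar f=\sum_\xi t_\xi^2(1-t_\xi^2)^2\ \text{ in Case I},\qquad \bar f=\theta_1^4+\tfrac14(2\theta_1+\theta_2)^2\theta_2^2\ \text{ in Case II}.$$

Both expressions are strictly positive on the unit sphere. In Case I, either some coordinate satisfies $0<\theta_i^2<1$, or the last frequency has $t_\xi^2=1/d$. Fix $\delta>0$ so small that $\min\bar f>0$ still holds, and then fix $\lambda$ with $\lambda^2\min\bar f\ge6$.

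Let $\varrho\ge1$. Take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ on $|x|\le\varrho$. Let $n_2$ be the trigonometric polynomial in $\zeta$, without constant term, that solves

$$\tfrac12\Delta_an_2=|z|\big(-\lambda^2(f-\bar f)+\lambda\chi(x)\,x\cdot\nabla_\zeta n_1(\zeta,\theta)\big).$$

Up to sign, the frequencies on the right are of the form $\xi$, $2\xi$ or $\xi\pm\tilde\xi$ with $\xi\ne\tilde\xi$. None of them lies in the kernel of $a$, so $n_2$ exists and has the required properties. Now (4.5) yields

$$\frac{\mathcal L_0n}{|z|}\ge5-C_3|x|\mathbf 1_{\{|x|>\varrho\}}+\frac\delta2J^2-\frac{C_\varrho}\nu(1+|x|+J^2), \tag{4.6}$$

with $C_3$ independent of $\varrho$ and $\nu$. When $\nu$ is large, depending on $\varrho$, we also have

$$\tfrac12|z|\le n\le2|z|,\qquad|\nabla_zn|\le2,\qquad|\nabla_xn|\le C_4|z|, \tag{4.7}$$

with $C_4$ independent of $\varrho$ and $\nu$.

*Step 3: the weight.* Put
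$$\mu=6(C_3+1),\qquad\psi(x)=-\mu(\varrho^2+|x|^2)^{1/2},\qquad w=e^\psi,\qquad N=wn .$$
Write $P=|\nabla\psi|$. Then $-x\cdot\nabla\psi=|x|P$ and $P\le\mu\min(1,|x|/\varrho)$. The Hessian of $\psi$ has operator norm at most $\mu/\varrho$. We have

$$\frac{\mathcal L_0N}{w}-\mathcal L_0n=n\big(b\cdot\nabla\psi+\tfrac12\mathrm{tr}(a\nabla^2\psi)+\tfrac12\nabla\psi'a\nabla\psi\big)+\nabla\psi'a\nabla_xn+(\nabla_zn)'S\nabla\psi .$$

By (4.4) and (4.7), the right side divided by $|z|$ is at least

$$\tfrac12|x|P-CP-\frac{d\mu}\varrho-2\sqrt2JP\ \ge\ \tfrac12|x|P-C_5P-\frac{d\mu}\varrho-\frac\delta4J^2,$$

where $C_5=C+8\mu/\delta$ is independent of $\varrho$ and $\nu$.

We use the two halves of $\frac12|x|P$ separately. The quantity $\frac14|x|P-C_5P$ is negative only if $|x|<4C_5$, so it is always at least $-4C_5^2\mu/\varrho$. For $|x|>\varrho$ we have $P\ge\mu/\sqrt2$, so $\frac14|x|P\ge(C_3+1)|x|$.

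Fix $\varrho\ge(4C_5^2+d)\mu$. Adding (4.6) gives

$$\frac{\mathcal L_0N}{w|z|}\ge4+|x|\mathbf 1_{\{|x|>\varrho\}}+\frac\delta4J^2-\frac{C_\varrho}\nu(1+|x|+J^2)\ge2$$

for all large $\nu$. Hence $\mathcal L_0N\ge N$.

The bounds (4.2) follow from (4.7). Finally, $D^2b$ is bounded and $|\nabla_zN|+|\nabla_x\nabla_zN|\le Cw$. Therefore $|\mathcal LN-\mathcal L_0N|\le Cw(|z|^2+|H|^2)$, which proves (4.3). ∎

**Proof of Theorem 4.1.** Fix $\lambda,\nu$ as in Lemma 4.1, and take $X(0)=0$, $Y(0)=re_1$. For any root, $e^{Lt}|Z(t)|$ is a submartingale. To see this, apply Itô's formula to the convex function $(|z|^2+\delta^2)^{1/2}$, note that $H$ is bounded, and let $\delta\downarrow0$.

(i) Let $0<\varepsilon\le1/2$ and put
$$g(z)=\exp(\varepsilon I_\omega(|z|)),\qquad\Phi=Ng .$$
We have $|H|\le\omega(|z|)$, and $\omega(s)^2/s\to0$ as $s\downarrow0$. By (4.2) and (4.3) we can choose $r_*=r_*(\omega)<1$ such that, for $0<|z|\le r_*$, both $\omega(|z|)\ge|z|$ and $\mathcal LN\ge\frac34N$.

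In this range, writing $\omega$ for $\omega(|z|)$, we have $|\nabla g|=\varepsilon g|z|/\omega^2$. Since $|(s/\omega(s)^2)'|\le\omega(s)^{-2}$, the Hessian of $g$ has operator norm at most $2\varepsilon g/\omega^2$. Now

$$\mathcal L\Phi-g\mathcal LN=N\big((b(x)-b(y))\cdot\nabla g+\tfrac12\mathrm{tr}(HH'\nabla^2g)\big)+(\nabla g)'H\big(H'\nabla_zN+\tau(x)'\nabla_xN\big).$$

By (4.2), the absolute value of this is at most
$$C\varepsilon\Phi\,\big(|z|^2/\omega^2+1+|z|/\omega\big)\le C_6\varepsilon\Phi,$$
where $C_6$ does not depend on $\omega$ or $\tau$. Take $\varepsilon=K_0=\min(1/2,1/(4C_6))$. Then

$$\mathcal L\Phi\ge\tfrac12\Phi\qquad\text{for }0<|z|\le r_* .$$

In the same range $\Phi\le C_\omega|z|^{1/2}$. So $\Phi$ is bounded there, and extends continuously by $0$ to $z=0$.

Let $r<r_*$, and let $T$ be the first time at which $|Z|\in\{0,r_*\}$. The process $e^{-t/2}\Phi(X,Z)$, stopped at $T$, is a bounded submartingale. Letting $t\to\infty$,

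$$\tfrac12w(0)\,r\,e^{K_0I_\omega(r)}\le C_\omega\,E\big[e^{-T/2};\ T<\infty,\ |Z(T)|=r_*\big]. \tag{4.8}$$

Optional sampling for $e^{Lt}|Z(t)|$ gives, for each integer $j\ge1$,
$$r_*\,\mathbb P\big(j-1\le T<j,\ |Z(T)|=r_*\big)\le e^LE|Z(j)|.$$
Summing with the weights $e^{-(j-1)/2}$ bounds the right side of (4.8) by $C_\omega\sup_tE|Z(t)|$. This proves (i) for $r<r_*$. For $r_*\le r\le1$ it is enough to take $t=0$.

(ii) Suppose that a root is flat of order $p>1$. By Jensen's inequality we may assume $p\le2$. Let $r<1$, and let $T$ be the first time at which $|Z|\in\{0,1\}$. Fix $t$. Since $(e^{Ls}|Z(s)|)^p$ is a submartingale,

$$E|Z(s\wedge T)|^2\le E|Z(s\wedge T)|^p\le e^{pLt}E|Z(t)|^p\le C_tr^p,\qquad s\le t .$$

This bound and Itô's formula for $|Z|^2$ give
$$E\int_0^{t\wedge T}(|Z|^2+|H|^2)\,ds+\mathbb P(|Z(t\wedge T)|=1)\le C_tr^p .$$
Apply Itô's formula to $e^{-s}N(X,Z)$ up to time $t\wedge T$, with $N=0$ at $z=0$. By (4.2) and (4.3),

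$$\tfrac12w(0)\,r\le2e^{-t}E|Z(t)|+C_tr^p\le Ce^{-t}r+C_tr^p,$$

where $C$ does not depend on $t$. Divide by $r$, let $r\downarrow0$, and then let $t\to\infty$. This gives $w(0)\le0$, a contradiction. ∎

**Theorem 4.2.** Let $d\ge2$, let $a\ne0$ be constant, and let $\omega$ be a gauge. The following are equivalent.

(i) $\displaystyle\int_0^1\frac{r\,dr}{\omega(r)^2}<\infty$.

(ii) Every controlled drift satisfying (B1)-(B3) admits a flat root with modulus $\omega$.

(iii) Every smooth uncontrolled drift satisfying (B1)-(B3) admits a flat root with modulus $C\omega$ for some $C$.

**Proof.** Corollary 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii) and apply it to the drift of Theorem 4.1. Increase $C$ so that $C\ell_\omega>1$. Flatness gives $\sup_tE|Z(t)|\le C'r$. By Theorem 4.1(i), $I_{C\omega}=C^{-2}I_\omega$ is then bounded, which is (i). ∎

**Remark 4.1.** Theorems 3.1 and 4.1 also measure the loss for Lipschitz roots. Take the drift (4.1), and roots with Lipschitz constant at most $A$, where $A$ is large. Consider the exponents $\beta$ for which some such root satisfies
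$$E|X(x,t)-X(y,t)|\le Ce^{-\gamma t}|x-y|^\beta\qquad\text{for }|x-y|\le1 .$$
Their supremum lies between $1-K/A^2$ and $1-K_0/A^2$.

**Remark 4.2.** When $a=\mathrm{Id}$, the drift (4.1) is minus the gradient of
$$\tfrac12|x|^2-\frac\lambda\nu\sum_{\xi\in\Xi}\cos(\nu\xi\cdot x),$$
and $\nu$ may be taken arbitrarily large with $\lambda$ fixed. Reflection coupling gives an estimate of the form (1.1) for each pair of initial points of this diffusion [5]. By Theorem 4.1, no equation with Lipschitz coefficients and the same generator does so.
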